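# Penalized empirical risk minimization without peeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohammadi (2006) bounded the penalized risk of a penalized empirical risk minimizer in terms of local entropy. From this she deduced the rate $(\log n)/n$ for classifiers on the line with an unknown number of thresholds. Her proof combines a maximal inequality with the peeling device. We give short proofs of both results that use neither. For the general bound, we sort the possible values of the estimator by penalized risk and thin the list from the front. This produces one tree that serves all risk levels, so one union bound suffices. The threshold result needs only one exponential moment. We also show when its penalty can be chosen independently of the leading constant in the risk bound.

*2020 Mathematics Subject Classification:* Primary 62G05, secondary 62G20.

*Key words:* Classification, penalization, margin condition, entropy, threshold-based classifiers.

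## 1 Introduction

Risk bounds for penalized estimators are usually proved in two stages. A maximal inequality first controls the empirical process on a set of bounded risk. The model is then cut into shells of increasing risk, and the inequality is applied to each shell. This second stage is called peeling. See [vdG00], [MN06], and the recent account [vdL26].

Van de Geer [vdG01] treated penalized least squares in this way, and Mohammadi [Moh06] carried the method over to classification. Theorem 2.2 of [Moh06] is a tail bound for a general loss and penalty. It rests on the maximal inequality in Lemma 8.5 of [vdG00]. The main result, Theorem 3.2 of [Moh06], concerns the threshold classifiers of [MvdG05]. It follows from the general bound by an entropy computation and an integration of the tail.

We prove both theorems directly, and independently of each other.

For the general theorem, the observation is the following. If separated points are selected in order of increasing risk, then the position of a point in the selection is at most a covering number of *its own* risk level. We can therefore charge each point according to its position, and no shells are needed. Moreover, the estimator has at most $2^n$ possible values once the features are given, so no limit has to be taken. What remains of chaining [Dud67] is one finite telescoping sum.

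Several ingredients are known. Greedy selection in the order of a weight occurs in Vitali's covering lemma and in Talagrand's partitioning scheme [Tal14]. Weighted union bounds over the links of a chain occur in [AB07] and [BDOS20]. The closest recent results are chaining bounds that hold at all indices simultaneously; see [Xu26] for an overview and [HS26] for a version without peeling. Those bounds start from a prior measure, which here would still have to be built from coverings of the different risk levels. Sorting the list makes both that construction and the general theory unnecessary.

For thresholds we use no entropy and no chaining. We sum one exponential moment over sign patterns, which is the method of Barron [Bar91]; see also [Zha06]. A refinement uses two ideas from change-point analysis: excluding spurious jumps, as in [Yao88], and running random walks from the true jumps, as in [Hin70].

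Two statements in [Moh06] differ from what their proofs use. The entropy condition of Theorem 2.2 is printed for a different set than the one in its proof. The constant $c_4$ of Theorem 3.2 is said to depend on the margin $\eta$, but in the proof it also depends on a parameter $\epsilon$. We prove both theorems under the hypotheses used in the original proofs, and we show that the literal readings are false.

Section 2 contains the general bound, Section 3 the threshold problem, and Section 4 the two counterexamples. The lower bounds in [Moh06] are a separate matter and are not discussed.

Throughout, $(X_i,Y_i)$, $i=1,\dots,n$, are independent, with $X_i\in\mathcal X$ and $Y_i\in\{-1,1\}$. We write $\mathbf X=(X_1,\dots,X_n)$. In the proofs of Sections 2 and 3 we condition on $\mathbf X$. The resulting bounds do not depend on $\mathbf X$, so they also hold unconditionally.

## 2 A general loss and penalty

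Let $\mathcal H$ be a class of functions $h:\mathcal X\to[-1,1]$, let $\ell\ge0$ be a loss, and let $p\ge 0$ be a penalty on $\mathcal H$. Put

$$L_n(h):=\frac1n\sum_{i=1}^n\ell(-Y_ih(X_i)),\qquad L_{\mathbf X}(h):=E(L_n(h)\mid\mathbf X).$$

The estimator $\hat h_n$ is a measurable function of the data that minimizes $L_n+p^2$ over $\mathcal H$. The target $h_0$ minimizes $EL_n$ over $\mathcal H$. Define

$$\tau^2(h):=L_{\mathbf X}(h)-L_{\mathbf X}(h_0)+p^2(h),\qquad \mathcal H_0(\delta):=\{h\in\mathcal H:\tau^2(h)\le\delta^2\},$$

$$U_i(h):=\ell(-Y_ih(X_i))-E(\ell(-Y_ih(X_i))\mid X_i),\qquad S(h):=\sum_{i=1}^n\big(U_i(h_0)-U_i(h)\big).$$

Comparing the criterion at $\hat h_n$ and at $h_0$ gives

$$n\tau^2(\hat h_n)\le np^2(h_0)+S(\hat h_n).\tag{2.1}$$

As in [Moh06], we assume that $|U_i(h)-U_i(g)|\le|W_i|\,d_i(h,g)$ for all $h,g\in\mathcal H$. Here the $d_i$ are pseudometrics, which may depend on $\mathbf X$, and the $W_i$ satisfy, conditionally on $\mathbf X$,

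$$M^2\big(Ee^{W_i^2/M^2}-1\big)\le\sigma_0^2,\qquad i=1,\dots,n.\tag{2.2}$$

Set $d^2:=n^{-1}\sum_i d_i^2$ and $\sigma^2:=2(M^2+\sigma_0^2)$. Let $N(u,T)$ be the least number of $d$-balls of radius $u$ that cover $T$, and let $H(u,T):=\log N(u,T)$.

The only probabilistic input is the standard tail bound for a single sum. We include its proof.

**Lemma 2.1** *For fixed $h,g\in\mathcal H$ and $y>0$,*

$$\mathbf P\big(S(h)-S(g)>\sigma d(h,g)\sqrt{ny}\ \big|\ \mathbf X\big)\le e^{-y}.$$

**Proof** Let $t>0$ and $s:=td_i(h,g)$. We use $e^z\le1+z+\frac12z^2e^{|z|}$, then $s|W_i|\le\frac12(M^2s^2+W_i^2/M^2)$, and then $ze^{z/2}\le e^z-1$ for $z\ge0$. Since the $U_i$ are centred, (2.2) gives

$$Ee^{t(U_i(g)-U_i(h))}\le1+\tfrac12s^2e^{M^2s^2/2}E\big(W_i^2e^{W_i^2/(2M^2)}\big)\le1+\tfrac12\sigma_0^2s^2e^{M^2s^2/2}\le e^{\sigma^2s^2/4}.$$

Hence $Ee^{t(S(h)-S(g))}\le e^{n\sigma^2t^2d^2(h,g)/4}$. Apply Markov's inequality and optimize over $t$. □

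We need the following margin condition.

**Assumption (A)** For some $\eta>0$ and $k>1$, and for every value of $\mathbf X$,

$$L_{\mathbf X}(h)-L_{\mathbf X}(h_0)\ge\eta\,d^k(h,h_0),\qquad h\in\mathcal H.$$

**Theorem 2.2** *Let Assumption (A) hold. Let $\Psi$ be a non-random function such that $\Psi(R)/R^k$ is non-increasing and*

$$\Psi(R)\ge R\vee\int_0^RH^{1/2}\big(u,\mathcal H_0(\sqrt{\eta R^k})\big)\,du,\qquad R>0.\tag{2.3}$$

*There is a constant $c=c(M,\sigma_0,k)$ with the following property. If $\epsilon\in(0,1)$ and $\delta_n>0$ satisfy*

$$\sqrt n\,\epsilon\,\delta_n^2\ge c\,\Psi\big((\delta_n^2/\eta)^{1/k}\big),\tag{2.4}$$

*then for all $\delta\ge\delta_n$,*

$$\mathbf P\Big(\tau^2(\hat h_n)\ge\frac{p^2(h_0)}{1-\epsilon}+\delta^2\Big)\le2\exp\Big[-\frac{n\epsilon^2\delta^{4(1-1/k)}\eta^{2/k}}{c^2}\Big].\tag{2.5}$$

This is Theorem 2.2 of [Moh06], with the entropy condition in the form used to obtain display (2.4) of that paper. The printed condition has $\mathcal H_0(R)$ inside the integral. It implies (2.3) when $k=2$ and $\eta\le1$, which covers both applications in [Moh06]. In general it is not sufficient; see Example 4.1.

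**Proof** Put

$$B:=\sum_{j\in\mathbb Z}\min(2^j,2^{(1-k)j})\sqrt{1+|j|},\qquad c:=4\sigma(B+3).$$

The series converges because $k>1$. Let $r:=(\delta^2/\eta)^{1/k}$ and $x:=\sqrt n\epsilon\delta^2/(cr)$, so that the right side of (2.5) is $2e^{-x^2}$. By (2.4) and the monotonicity of $\Psi(R)/R^k$,

$$\Psi(R)\le rx(R/r)^k,\qquad R\ge r.\tag{2.6}$$

In particular $x\ge1$.

*The list.* Call $h$ *bad* if $\tau^2(h)\ge p^2(h_0)/(1-\epsilon)+\delta^2$. Given $\mathbf X$, the estimator has at most $2^n$ possible values. List the bad ones, together with $h_0$, in non-decreasing order of $\tau$. The first entry is $h_0$, because $\tau^2(h_0)=p^2(h_0)$.

If $\hat h_n$ is bad, then $S(\hat h_n)>n\epsilon\tau^2(\hat h_n)$ by (2.1). So it suffices to show that, with probability at least $1-2e^{-x^2}$,

$$S(h)\le n\epsilon\tau^2(h)\quad\text{for every }h\text{ in the list}.\tag{2.7}$$

An entry at distance zero from an earlier one has the same $S$ and no smaller $\tau$. We may therefore omit it.

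*Thinning.* Let $u_j:=2^jr$ for $j\in\mathbb Z$. We thin the list in successive rounds $j$, starting from a $j$ so small that all distances between entries exceed $2u_j$. In round $j$, read the current list from the front. Delete an entry $g$ if it lies within $4u_j$ of an earlier entry that has been kept, and call one such entry its parent $g'$.

Thus the entries present at the start of any round $j$ are more than $2u_j$ apart, and eventually only $h_0$ is left. For $g\ne h_0$, let $j(g)$ be the round in which $g$ is deleted, and let $m(g)\ge2$ be its position at the start of that round. The pair $(j(g),m(g))$ determines $g$. The whole construction depends on $\mathbf X$ only.

*The union bound.* By Lemma 2.1, the inequalities

$$S(g)-S(g')\le4\sigma u_{j(g)}\sqrt{n\big(x^2+|j(g)|+2\log m(g)\big)}\tag{2.8}$$

hold for all entries $g\neq h_0$, except on an event of probability at most

$$e^{-x^2}\sum_{j\in\mathbb Z}e^{-|j|}\sum_{m\ge2}m^{-2}<2e^{-x^2}.$$

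*From (2.8) to (2.7).* Fix an entry $h\ne h_0$. Put $T:=\mathcal H_0(\tau(h))$ and $R:=(\tau^2(h)/\eta)^{1/k}\ge r$. Follow the path $h,h',h'',\dots,h_0$. The rounds of deletion increase strictly along it, because a parent survives the round in which its child is deleted.

Let $g\ne h_0$ lie on the path, and let $j=j(g)$. Consider the first $m(g)$ entries at the start of round $j$. None comes after $h$ in the original list, so all belong to $T$. They are more than $2u_j$ apart, and they include $h_0$ and $g$. Therefore

$$m(g)\le N(u_j,T)\qquad\text{and}\qquad u_j<d(g,h_0)\le R,$$

where the last inequality follows from Assumption (A). Adding (2.8) along the path, and using $S(h_0)=0$ and $x\ge1$, we get

$$\frac{S(h)}{4\sigma\sqrt n}\le x\sum_{j:\,u_j<R}u_j\sqrt{1+|j|}+\sqrt2\sum_{j:\,u_j<R}u_jH^{1/2}(u_j,T).$$

If $u_j<R$, then $(R/r)^k\ge\max(1,2^{kj})$. So the first sum is at most $Br(R/r)^k$. The second sum is at most $2\Psi(R)$, because $u_jH^{1/2}(u_j,T)\le2\int_{u_{j-1}}^{u_j}H^{1/2}(u,T)\,du$. By (2.6),

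$$S(h)\le4\sigma\sqrt n\,(B+3)\,rx(R/r)^k=n\epsilon\tau^2(h).\qquad\square$$

Integrating (2.5) with respect to $\delta^2$ gives Corollary 2.3 of [Moh06].

**Corollary 2.3** *If the hypotheses of Theorem 2.2 hold with $k=2$, then*

$$E\tau^2(\hat h_n)\le\frac{p^2(h_0)}{1-\epsilon}+\delta_n^2+\frac{2c^2}{n\epsilon^2\eta}.$$

## 3 A special case: threshold estimation

From Section 2 we use only the notation and (2.1). Let the observations be i.i.d., let $n\ge2$, and let $X$ have a density on $\mathcal X=[0,1]$. The loss is $\ell(t)=\mathbb 1(t>0)$.

The class $\mathcal H$ consists of the right-continuous $\pm1$-valued step functions that switch sign at thresholds $0\le a_1<\dots<a_K\le1$, where $K=K(h)\ge1$ is arbitrary. It does not matter whether the initial sign is fixed or free. The penalty is

$$p^2(h):=\lambda^2K(h)/n.$$

Let $F_0(x):=P(Y=1\mid X=x)$. As in [Moh06], the Bayes rule $h_0=\operatorname{sign}(2F_0-1)$ belongs to $\mathcal H$. We write $K_0:=K(h_0)$.

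**Assumption (B)** For some $\eta>0$, we have $|2F_0(x)-1|\ge\eta$ at all $x\in(0,1)$ other than the thresholds of $h_0$.

Theorem 3.2 of [Moh06] states that, for $\lambda\ge c_4\sqrt{\log n}$,

$$E\tau^2(\hat h_n)\le\frac{p^2(h_0)}{1-\epsilon}+\frac{c_3}{n\epsilon^2\eta}.\tag{3.1}$$

Its proof takes $c_4$ to be a large multiple of $1/(\epsilon\sqrt\eta)$. We obtain this result with explicit constants, and with $\epsilon$ in place of $\epsilon^2$ in the last term.

**Theorem 3.1** *Let Assumption (B) hold, let $\epsilon\in(0,1)$, and let $\lambda^2\ge2(\log n)/(\epsilon^2\eta)$. Then*

$$E\tau^2(\hat h_n)\le\frac{p^2(h_0)}{1-\epsilon}+\frac{4}{n\epsilon\eta}.$$

**Proof** Relabel the sample so that $X_1<\dots<X_n$. The signs $\xi_i:=Y_ih_0(X_i)$ are independent, with means $\mu_i=|2F_0(X_i)-1|\ge\eta$. Hoeffding's lemma [Hoe63] for variables in $[-1,1]$ states that

$$Ee^{t(\mu_i-\xi_i)}\le e^{t^2/2},\qquad t\in\mathbb R.\tag{3.2}$$

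Take $t:=\epsilon\eta$ and $\zeta_i:=\mu_i-\xi_i-t/2$, so that $Ee^{t\zeta_i}\le1$.

Let $V:=\{i:\hat h_n(X_i)\ne h_0(X_i)\}$. Disagreeing with $h_0$ at $X_i$ changes the loss by $\xi_i$. Hence $S(\hat h_n)=\sum_{i\in V}(\mu_i-\xi_i)$ and $n\tau^2(\hat h_n)\ge\eta|V|+\lambda^2K(\hat h_n)$. By (2.1),

$$Q:=n\big[(1-\tfrac\epsilon2)\tau^2(\hat h_n)-p^2(h_0)\big]\le\sum_{i\in V}\zeta_i-\tfrac\epsilon2\lambda^2K(\hat h_n).\tag{3.3}$$

For $s\in\{-1,1\}^n$, let $J(s)$ be the number of sign changes in $s$. The pattern $s=(\hat h_n(X_i))_{i\le n}$ has $J(s)\le K(\hat h_n)$. Also $t\epsilon\lambda^2/2\ge\log n$. Using Jensen's inequality and then summing over all patterns,

$$e^{tEQ}\le Ee^{tQ}\le\sum_sn^{-J(s)}\prod_{i:\,s_i\ne h_0(X_i)}Ee^{t\zeta_i}\le2\Big(1+\frac1n\Big)^{n-1}<e^2.$$

So $EQ\le2/(\epsilon\eta)$. Divide by $n(1-\epsilon/2)\ge n/2$. □

For fixed $\epsilon$ and $\lambda^2$ of order $\log n$, this is the rate $(\log n)/n$, and the proof of the main result of [Moh06] is complete.

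The next theorem goes beyond the original argument. Its condition on $\lambda$ does not involve $\epsilon$.

**Theorem 3.2** *Let Assumption (B) hold and let $\lambda^2\ge2(\log n)/\eta$. Then for all $\epsilon\in(0,1)$,*

$$E\tau^2(\hat h_n)\le\frac{p^2(h_0)}{1-\epsilon/2}+\frac{4(K_0+2)}{n\epsilon\eta}.$$

**Proof** We keep the notation of the previous proof. Inequality (3.3) holds for any $\lambda$. By (3.2), $Ee^{-2\eta\xi_i}\le1$. Let $\mathcal E$ be the event that some block of consecutive $\xi_i$ has sum at most $-\lambda^2$. Then $\mathbf P(\mathcal E)\le n^2e^{-2\eta\lambda^2}\le n^{-2}$. On $\mathcal E$ we use the bound $Q\le2n$, which follows from (3.3).

Let $A$ consist of $0$, $1$ and the thresholds of $h_0$. Outside $\mathcal E$, every maximal interval $I$ of $\{\hat h_n\ne h_0\}$ has an endpoint in $A$. Otherwise both endpoints would be thresholds of $\hat h_n$. Removing them would change $nL_n$ by $-\sum_{X_i\in I}\xi_i<\lambda^2$ and lower $np^2$ by at least $\lambda^2$, which contradicts minimality. (If no threshold is left, we write the resulting constant classifier with the single threshold $a_1=1$.)

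Now read the sample points to the left and to the right of each point of $A$. This gives at most $2K_0+2$ non-empty sequences. Outside $\mathcal E$, the set $V$ is a disjoint union of initial segments of these sequences, at most one from each.

Along each sequence, $\exp(t\sum\zeta_i)$ is a non-negative supermartingale that starts at $1$. By Ville's inequality [Vil39], such a process reaches a level $b\ge1$ with probability at most $1/b$. So the largest partial sum of the $\zeta_i$, the empty sum included, has mean at most $\int_0^\infty e^{-ty}dy=1/t$. By (3.3),

$$EQ\le\frac{2K_0+2}{t}+\frac2n\le\frac{2K_0+4}{\epsilon\eta}.$$

Divide by $n(1-\epsilon/2)$. □

**Corollary 3.3** *Under Assumption (B), inequality (3.1) holds with $c_3=12$ whenever*

$$\eta\lambda^2\ge\max\big\{2\log n,\ 8\min(\epsilon^{-2},K_0^2)\big\}.$$

*In particular, for a fixed distribution and all large $n$, the constant $c_4=\sqrt{2/\eta}$ works for all $\epsilon\in(0,1)$ simultaneously.*

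**Proof** If $K_0\le1/\epsilon$, then $4(K_0+2)\le12/\epsilon$. Otherwise $\eta\lambda^2\ge8/\epsilon^2$, so $4K_0/(n\epsilon\eta)\le\frac\epsilon2p^2(h_0)$. Now use $\frac1{1-\epsilon/2}+\frac\epsilon2\le\frac1{1-\epsilon}$. □

## 4 Two examples on the hypotheses

These examples are not used above. They show that the two literal readings mentioned in the introduction fail.

**Example 4.1** *Theorem 2.2 is false, for every $k>1$, if the set in (2.3) is replaced by $\mathcal H_0(R)$.*

Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ with $P(Y=1)=5/8$. Take $\ell(t)=|1+t|$, $p=0$, $d_i(h,g)=|h(X_i)-g(X_i)|$ and $W_i=2$. Let $n\ge2$ and $a:=1/(16n)$. The class $\mathcal H$ consists of $h_0\equiv1$ and the functions $1-af$, where $f:[0,1]\to\{1,2\}$ is Borel.

Each $h\ne h_0$ has $\tau^2(h)\ge a/4$ and $d(h,h_0)\le2a$. So Assumption (A) holds with $\eta=(2a)^{1-k}/8$. For $R<\sqrt a/2$ we have $\mathcal H_0(R)=\{h_0\}$. The entropy integral of the whole class is at most

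$$2a\sqrt{\log(2^n+1)}\le2a\sqrt n=\sqrt a/2.$$

Hence $\Psi(R)=R$ satisfies the altered condition.

Take $\epsilon=1/2$ and $\delta^2=\delta_n^2=a/4$. For any fixed $c$, condition (2.4) holds for large $n$, and the right side of (2.5) tends to zero. On the other hand, choose $f(X_i)=1$ when $Y_i=1$ and $f(X_i)=2$ when $Y_i=-1$. Then, in probability,

$$\frac{L_n(1-af)-L_n(h_0)}{a}\longrightarrow\frac58-2\cdot\frac38<0.$$

So with probability tending to one, $\hat h_n\ne h_0$ and hence $\tau^2(\hat h_n)\ge\delta^2$.

**Example 4.2** *No constants $c_3,c_4$ depending only on $\eta$ make (3.1) true for all $\epsilon$, all $n$ and all distributions satisfying Assumption (B).*

Let $X$ be uniform, and let the $K_0=\lfloor\sqrt n\rfloor$ thresholds of $h_0$ cut $[0,1]$ into equal cells. Let $Yh_0(X)$ be independent of $X$, with mean $\eta=1/2$. Take $\lambda=c_4\sqrt{\log n}$. With probability $1-o(1/n)$, every cell contains at least $8\lambda^2+2$ sample points. Fix such an $\mathbf X$, and use the notation of Section 3.

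Suppose that $\hat h_n$ disagrees with $h_0$ at all sample points of exactly $q$ cells. Then $|V|\ge8\lambda^2q$ and $K(\hat h_n)\ge K_0-2q$. Therefore

$$n\big(\tau^2(\hat h_n)-p^2(h_0)\big)=\tfrac12|V|+\lambda^2\big(K(\hat h_n)-K_0\big)\ge\tfrac14|V|.$$

Let $X_i$ be the first sample point to the right of a threshold of $h_0$. If $\xi_i=-1$, then $V$ contains $i-1$ or $i$. Otherwise $\hat h_n$ would have a threshold in $(X_{i-1},X_i]$, and moving the last such threshold just past $X_i$ would lower $L_n$ without changing the penalty. These $K_0$ pairs of indices are disjoint, and $P(\xi_i=-1)=1/4$. So $E(|V|\mid\mathbf X)\ge K_0/4$.

Since $\tau^2\ge0$ for the remaining values of $\mathbf X$, we obtain

$$n\big(E\tau^2(\hat h_n)-p^2(h_0)\big)\ge K_0/16-o(1).$$

With $\epsilon=n^{-1/6}$, inequality (3.1) would bound the left side by $O(n^{1/3}\log n)$. This is impossible for large $n$.

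## References

[AB07] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.*, 8:863–889, 2007.

[Bar91] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, pages 561–576. Kluwer, 1991.

[BDOS20] S. Borst, D. Dadush, N. Olver, and M. Sinha. Majorizing measures for the optimizer. arXiv:2012.13306, 2020.

[Dud67] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1:290–330, 1967.

[Hin70] D. V. Hinkley. Inference about the change-point in a sequence of random variables. *Biometrika*, 57:1–17, 1970.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[HS26] H. Hu and D. Simchi-Levi. Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576, 2026.

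[MN06] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34(5):2326–2366, 2006.

[Moh06] L. Mohammadi. Penalized empirical risk minimization. EURANDOM Report 2006-002, 2006.

[MvdG05] L. Mohammadi and S. A. van de Geer. Asymptotics in empirical risk minimization. *J. Mach. Learn. Res.*, 6:2027–2047, 2005.

[Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[vdG00] S. A. van de Geer. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.

[vdG01] S. A. van de Geer. Least squares estimation with complexity penalties. *Math. Methods Statist.*, 10(3):355–374, 2001.

[vdL26] L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

[Vil39] J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

[Xu26] Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.

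[Yao88] Y.-C. Yao. Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.*, 6:181–189, 1988.

[Zha06] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory*, 52(4):1307–1321, 2006.
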